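\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pth}{\operatorname{path}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title[Gaussian Critical Values for Very Many Moments]
{Gaussian Critical Values for Very Many Moments under a Lindeberg Condition,
with an Application to Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
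We study simultaneous inference on $p$ means from $n$ i.i.d.\ observations whose correlation matrix is unknown and arbitrary. The benchmark is the critical value for the maximum of a Gaussian vector with the same correlations. We construct a confidence band with asymptotic coverage at least the nominal level, whose width exceeds the benchmark by a prescribed factor arbitrarily close to one. The only assumption is Lindeberg's condition, with $n/\log p$ in place of $n$, on the standardized coordinates and their pairwise differences. If these variables, scaled to unit variance, have uniformly integrable squares, the condition reduces to $\log p=o(n)$, and no moment beyond the second is needed. This growth rate cannot be improved in general. Moreover, when these variables have $q>2$ bounded moments, no estimator that treats the coordinates one at a time attains the benchmark uniformly, even up to a constant, once $\log p\gg n^{(q-2)/(2q-2)}\log n$. Our estimator winsorizes differences between coordinates along a tree. In instrumental variables models whose scores satisfy the condition, it gives an identification-robust sup-score test whose power approaches that of its Gaussian counterpart.

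The main tool is a two-sided comparison between the expected maximum of a sum of independent bounded processes and that of the matching Gaussian process. The leading constant is one, and the error is governed by Talagrand's $\gamma_1$ functional.
\end{abstract}

\maketitle

\section{Introduction}

Many high-dimensional procedures are calibrated by the largest of many sample moments. Belloni, Chen, Chernozhukov, and Hansen (2012), henceforth BCCH, use such a maximum twice: to set the Lasso penalty, and to test a structural parameter with very many, possibly weak, instruments. They control it by combining the self-normalized moderate deviation theory of Jing, Shao, and Wang (2003) with a union bound. The resulting critical value is $c\,\Phi^{-1}(1-\gamma/2p)$ with $c>1$. It is valid under heteroscedasticity and three moments when $\log p=o(n^{1/3})$.

The union bound ignores correlation. Technical instruments are often nearly collinear, and then this critical value can exceed the correct Gaussian one by a factor of order $\sqrt{\log p}$. BCCH find their sup-score test undersized in simulations. High-dimensional central limit theorems and the bootstrap do account for correlation, but they need lighter tails or fewer moment conditions. The question is whether the correct Gaussian critical value can be used under assumptions as mild as those of a one-dimensional limit theorem.

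We show that it can, provided that the one-dimensional assumption is imposed on pairwise differences as well as on coordinates. The assumption is Lindeberg's condition at the effective sample size $n/\log p$. Under it, Theorem \ref{thm:band} gives a feasible confidence band that is asymptotically valid and whose width is within any prescribed factor larger than one of the Gaussian width. The correlation matrix is unknown and may be singular. For linear transformations of i.i.d.\ variables with a fixed law of finite variance, and for Gaussian scale mixtures with a fixed mixing law of finite variance, the only requirement is $\log p=o(n)$. Theorem \ref{thm:iv} applies the band to instrumental variables (IV) regression.

Two lower bounds complement this result. Theorem \ref{thm:lower} shows that the growth condition is necessary over a scale of moment classes. Theorem \ref{thm:coord} shows that the range $\log p=o(n)$ is out of reach for every estimator that processes the coordinates separately. With three moments, such estimators fail beyond $\log p\asymp n^{1/4}\log n$. Information therefore has to be shared across coordinates. We share it by arranging the coordinates in a tree and winsorizing the difference between each coordinate and its parent.

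The analysis rests on Theorem \ref{thm:comp}. For a sum $S$ of independent bounded processes and the Gaussian process $G$ with the same covariance,
$$
|\E\max S-\E\max G|\le C\big(\sqrt{\Gamma\,\E\max G}+\Gamma\big),
$$
where $\Gamma$ is the $\gamma_1$ functional of the index set in the metric of the largest summand. Generic chaining gives upper bounds of this kind with an unspecified factor in front of $\E\max G$. Inference requires that factor to be one.

Our guarantee concerns validity and first-order width, in keeping with the constant $c>1$ of BCCH. Coverage may exceed the nominal level, and we prove exact coverage only when the Gaussian critical value stays bounded.

\textbf{Relationship to the literature on Gaussian approximation and robust means.}
Chernozhukov, Chetverikov, and Kato (2013) initiated the bootstrap theory for maxima with $p\gg n$. For arbitrary correlations and sub-exponential coordinates, Chernozhukov, Chetverikov, Kato, and Koike (2022) obtain exact asymptotic coverage when $\log^5(pn)=o(n)$. Deng (2020) inflates the bootstrap quantile slightly, as we do. For light-tailed data he reaches $\log p=o(n)$ when the critical value is of order $\sqrt{\log p}$. With a fixed marginal law and $c>1$, the union bound itself extends to $\log p=o(n)$ by Shao (1997). Resende (2024) and Kock and Preinerstorfer (2025) treat coordinatewise robust means under polynomial moments, and Su and Zhao (2026) study self-normalized maxima.

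The closest work is the preprint \emph{Optimal widths of simultaneous confidence intervals for high-dimensional means} (arXiv:2612.47154). It uses the same benchmark and finds the sharp dimension threshold under moment bounds on single coordinates. That is the case $\theta=0$ of Condition M below, for which we claim no novelty. In that case the attainable range of $\log p$ stays below $\sqrt n$ for every finite number of moments.

The idea of adding robust estimates of increments along a chain is due to Bartl and Mendelson (2025). Under an $L^4$--$L^2$ equivalence they attain the Gaussian width up to a constant factor. The form of the error in Theorem \ref{thm:comp} parallels Talagrand's (2005) constant-factor bounds for empirical and Bernoulli processes. Its proof uses Lindeberg swapping with a smoothed maximum (Chatterjee, 2005), the nested log-sum formula of McFadden (1978), and a bound on third derivatives by second derivatives in the spirit of Bach (2010).

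\textbf{Notation.}
The dimension $p\ge2$ and the law of the data may change with $n$. We write $\|V\|_q$ for the $L^q$ norm of a random variable and $\|x\|_\infty$ for the largest absolute entry of a vector. The letter $C$ denotes absolute constants, and subscripts indicate other dependence. For $v>0$ define the tail norm
$$
\tau(V;v)=\sup\big\{(\E[V^2\omega])^{1/2}:\ 0\le\omega\le1,\ \E\omega\le v\big\}.
$$
It is the $L^2$ norm of the most extreme fraction $v$ of the distribution of $V$. For a finite pseudometric space $(T,d)$, Talagrand's functionals, usually written $\gamma_r$, are
$$
\Gamma_r(T,d)=\inf\max_{t\in T}\sum_{k\ge0}2^{k/r}\diam A_k(t),\qquad r=1,2.
$$
The infimum is over successively finer partitions $\mathcal A_k$ of $T$ with $\mathcal A_0=\{T\}$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(t)$ is the cell containing $t$.

\section{The Problem and the Method}

\subsection{The model and the benchmark}
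We observe i.i.d.\ copies $X_i=(X_{i1},\dots,X_{ip})'$, $i\le n$, of a vector with mean $\mu$ and finite variances $\sigma_j^2>0$. Fix $\gamma\in(0,1)$. With any nonzero centered Gaussian vector $G$ we associate
$$
w=\E\|G\|_\infty,\qquad \Lambda=\text{the $(1-\gamma)$-quantile of }\|G\|_\infty .
$$
Suppose that $G$ has the correlation matrix of $X_1$ as its covariance. If the data were Gaussian with known covariance, the intervals $\bar X_j\pm\Lambda\sigma_j/\sqrt n$ would have simultaneous coverage exactly $1-\gamma$. We seek valid intervals of essentially this width. Depending on the correlations, $w$ and $\Lambda$ range from constants to order $\sqrt{\log p}$.

In the IV model, $y_i=d_i'\alpha_0+\epsilon_i$ and $\E[f_i\epsilon_i]=0$, where $f_i=f(x_i)$ is a vector of $p$ technical instruments. To test $\alpha_0=a$, we ask whether the scores $X_i(a)=f_i(y_i-d_i'a)$ have mean zero.

\subsection{Hierarchical winsorization}\label{sec:tree}
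Adjoin a coordinate $X_{i0}=0$. Let $L$ be the least integer with $2^{2^L}>p$, so that $L\ge1$ and $2^L\le3\log p$. A \emph{tree} gives the index $0$ the level $k(0)=0$. It gives every $j\in\{1,\dots,p\}$ a level $k(j)\in\{1,\dots,L\}$ and a parent $\pi(j)$ of smaller level. We require that the sets $N_k=\{j:k(j)\le k\}$ satisfy $|N_k|\le2^{2^k}$. Let $\pth(j)$ consist of $j$ and its ancestors other than $0$. For a nonnegative function $d$ on pairs, the cost of the tree is
$$
\cost(d)=\max_j\sum_{l\in\pth(j)}2^{k(l)/2}\,d(l,\pi(l)).
$$

Assume $n>2^{L+1}$. For each $l\ge1$, take the $n$ differences $X_{il}-X_{i\pi(l)}$ and put $r=2^{k(l)}$. Replace the $r$ largest by the $(r+1)$-th largest, and the $r$ smallest by the $(r+1)$-th smallest. Call the results $\tilde D_{il}$, and set
$$
\tilde X_{ij}=\sum_{l\in\pth(j)}\tilde D_{il},\qquad
\hat\mu=\frac1n\sum_{i=1}^n\tilde X_i,\qquad
S^*=\frac1{\sqrt n}\sum_{i=1}^ne_i(\tilde X_i-\hat\mu).
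$$
Here the $e_i$ are independent uniform random signs. The bootstrap critical value $\hat\Lambda$ is the $(1-\gamma)$-quantile of $\|S^*\|_\infty$ given the data.

Near the root there are few differences, so light winsorization suffices and the bias is small. Deeper levels contain many differences and need heavier winsorization. In a tree of low cost those differences have small variance, so the bias remains small.

\section{Results on Gaussian Comparison}

\subsection{A comparison inequality with leading constant one}

\begin{theorem}[Gaussian Comparison for Maxima]\label{thm:comp}
Let $T$ be finite, and let $Y_1,\dots,Y_n$ be independent, centered, square-integrable vectors in $\R^T$. Put $S=\sum_iY_i$, and let $G$ be centered Gaussian with the same covariance. Suppose that
$$
d_\infty(s,t)=\max_{i\le n}\operatorname{ess\,sup}|Y_{is}-Y_{it}|<\infty\qquad\text{for all }s,t\in T,
$$
and let $\Gamma=\Gamma_1(T,d_\infty)$ and $w_T=\E\max_tG_t$. Then, for every $a\in\R^T$,
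$$
\Big|\E\max_t(S_t+a_t)-\E\max_t(G_t+a_t)\Big|\le C\big(\sqrt{w_T\Gamma}+\Gamma\big).
$$
\end{theorem}

The bound is uniform in the offsets $a$. This allows us to pass from expectations to probabilities.

\subsection{Approximation of the estimator and the bootstrap}
In this subsection $G\sim N(0,\Cov X_1)$. For a rectangle $A=\prod_j[a_j^-,a_j^+]$ and $h\in\R$, let $A^h=\prod_j[a_j^--h,a_j^++h]$. For a probability measure $Q$ and $h>0$, let $\mathrm{err}_h(Q,A)$ be the distance from $Q(A)$ to the interval $[\Pr(G\in A^{-h}),\Pr(G\in A^h)]$. Given a tree, write
$$
D_{il}=(X_{il}-\mu_l)-(X_{i\pi(l)}-\mu_{\pi(l)}),\qquad
\Delta=\max_j\sum_{l\in\pth(j)}2^{k(l)/2}\,\tau\big(D_{1l};2^{k(l)}/n\big).
$$

\begin{theorem}[Finite-Sample Approximation on Rectangles]\label{thm:rect}
Fix a nonrandom tree, and let $n>2^{L+1}$. Let $Q_n$ be the law of $\sqrt n(\hat\mu-\mu)$, and let $Q_n^*$ be the conditional law of $S^*$. If $\Delta\le\zeta w$ and $h=\zeta^{1/5}w$, then for every rectangle $A$,
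$$
\mathrm{err}_h(Q_n,A)+\E\,\mathrm{err}_h(Q_n^*,A)\le C\zeta^{1/5}.
$$
\end{theorem}

When the differences have exponential tails, winsorization can be omitted.

\begin{corollary}[The Ordinary Mean and Bootstrap]\label{cor:plain}
Let $K$ be fixed. Suppose that $\E\exp\{|V|/(K\|V\|_2)\}\le2$ for every nonzero $V=(X_{1j}-\mu_j)-(X_{1l}-\mu_l)$, $0\le j<l\le p$, and that $\log p=o(n)$. Let $\bar\Lambda$ be the conditional $(1-\gamma)$-quantile of $\|n^{-1/2}\sum_ie_i(X_i-\bar X)\|_\infty$. Then $\bar\Lambda/\Lambda\to_\Pr1$, and for every $c>1$,
$$
\Pr\big(\sqrt n\|\bar X-\mu\|_\infty\le c\bar\Lambda\big)\ge1-\gamma-o(1).
$$
\end{corollary}

\section{Main Results on Confidence Bands and IV Inference}

From now on, unless stated otherwise, $G$, $w$ and $\Lambda$ refer to the correlation matrix of $X_1$.

\subsection{Regularity conditions}
Let $Z_j=(X_{1j}-\mu_j)/\sigma_j$ and $Z_0=0$. Put $d_*=w/\sqrt{\log p}$. Note that $d_*\le2$, because $w\le\sqrt{2\log(2p)}$.

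\medskip
\textbf{Condition L.} \emph{As $n\to\infty$,}
$$
\ell_n:=\max_{0\le j<l\le p}\ \frac{\tau(Z_j-Z_l;\,n^{-1}\log p)}{\|Z_j-Z_l\|_2\vee d_*}\to0 .
$$

The condition says that the most extreme fraction $n^{-1}\log p$ of the distribution carries a negligible share of each variance. The floor $d_*$ relaxes the requirement for very close pairs. To discuss sharpness we also use a scale of moment classes.

\medskip
\textbf{Condition M$(q,\theta,K)$.} \emph{For fixed $q>2$ and $\theta\in[0,1]$, and for all $0\le j<l\le p$,}
$$
\|Z_j-Z_l\|_q\le K\|Z_j-Z_l\|_2^{\theta}.
$$

For $\theta=0$ this amounts to a bound on marginal moments. For $\theta=1$ it bounds the moments of standardized differences. The constant $K$ may depend on $n$. Define
\begin{equation}\label{eq:zeta}
\zeta_n=K\Big(\frac{\sqrt{\log p}}{w}\Big)^{1-\theta}\Big(\frac{\log p}{n}\Big)^{\frac12-\frac1q},
\qquad \chi(q,\theta)=\frac{q-2}{(2-\theta)q-2}.
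\end{equation}
Since $w\ge\sqrt{2/\pi}$, we have $\zeta_n\to0$ whenever $K$ is bounded and $\log p=o(n^{\chi(q,\theta)})$. Note that $\chi(q,1)=1$.

\begin{lemma}[Plausibility of L]\label{lem:plaus}
Condition L holds in each of the following cases.
\begin{enumerate}
\item $\log p=o(n)$, and for every $\eps>0$ we have $\E[V^21\{V^2>\eps n/\log p\}]\to0$ uniformly over the nondegenerate $V=(Z_j-Z_l)/\|Z_j-Z_l\|_2$, $0\le j<l\le p$.
\item Condition M holds with $\zeta_n\to0$.
\item $\log p=o(n)$ and $X_1=\mu+B\xi$. Here $B$ is any matrix, and the entries of $\xi$ are independent with mean zero and variance one, with squares uniformly integrable over entries and over $n$.
\item $\log p=o(n)$ and $X_1=\mu+Rg$. Here $g$ is centered Gaussian with any covariance, and $R$ is an independent scalar with a fixed law and $\E R^2<\infty$.
\item $X_1=f(x)u$. Here $\Var(u|x)$ is bounded away from zero, and $\E[u^21\{|u|>M\}|x]\to0$ as $M\to\infty$, both uniformly in $x$ and $n$. In addition $\E f_j^2<\infty$, and $\tau(t'f;n^{-1}\log p)\le o(1)\|t'f\|_2$ uniformly over vectors $t$ with at most two nonzero entries.
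\end{enumerate}
\end{lemma}

\begin{remark}[On the instruments]
The last requirement in (5) holds if $\log p=o(n)$ and $\|t'f\|_q\le K_f\|t'f\|_2$ for these $t$, with fixed $q>2$ and $K_f$. By Gaussian hypercontractivity, this covers any dictionary of polynomials of bounded degree in Gaussian variables, however collinear. No eigenvalue condition is involved.
\end{remark}

\subsection{The confidence band}
Algorithm \ref{alg} sets aside a fraction $2\eta$ of the sample to estimate the scales and choose the tree. It applies Section \ref{sec:tree} to the remaining $n_0$ observations and inflates the bootstrap quantile by a factor $c$. The tree is chosen by an optimal option, which is a finite search, or by a greedy option. With the greedy option the estimator takes $O(np^2+pn\log n)$ operations.

\begin{theorem}[Valid Bands with the Gaussian Width]\label{thm:band}
Fix $\gamma\in(0,1)$, $\eta\in(0,1/2)$ and $c\ge1$. Suppose either that Condition L holds and the optimal option is used, or that Condition M holds with $\zeta_n\to0$ and either option is used. Then the intervals $\hat I_j$ of Algorithm \ref{alg} have the following properties.
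\begin{enumerate}
\item Uniformly in $j$, the half-width of $\hat I_j$ is
$$
\Big(\frac{c}{\sqrt{1-2\eta}}+o_\Pr(1)\Big)\frac{\Lambda\sigma_j}{\sqrt n}.
$$
\item If $c>1$, then $\Pr(\mu_j\in\hat I_j\text{ for all }j)\ge1-\gamma-o(1)$.
\item If $c=1$ and $w$ is bounded, then $\Pr(\mu_j\in\hat I_j\text{ for all }j)\to1-\gamma$.
\end{enumerate}
\end{theorem}

The factor $c/\sqrt{1-2\eta}$ can be chosen arbitrarily close to one. The theorem holds along every sequence of laws that satisfies its conditions, and hence uniformly over the corresponding classes. The algorithm does not use $q$, $\theta$, $K$ or $\ell_n$.

\subsection{IV inference when instruments may be weak}
Apply Algorithm \ref{alg} with $c>1$ to the scores $X_i(a)$. Let $\mathcal C$ be the set of $a$ for which every interval contains zero.

\begin{theorem}[Sup-Score Inference with the Gaussian Critical Value]\label{thm:iv}
Suppose that $(y_i,d_i,x_i)$ are i.i.d.\ and $\E[f_i\epsilon_i]=0$.
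\begin{enumerate}
\item If $X_i(\alpha_0)$ satisfies the conditions of Theorem \ref{thm:band}, then $\Pr(\alpha_0\in\mathcal C)\ge1-\gamma-o(1)$, whatever the strength of identification.
\item Let $a=a_n$ be such that $X_i(a)$ satisfies those conditions. Compute $\mu$, $\sigma$, $G$ and $\Lambda$ from $X_i(a)$, and put $\nu_j=\sqrt{n_0}\,\mu_j/\sigma_j$. Then for every $\eps\in(0,1)$,
\begin{align*}
\Pr(a\notin\mathcal C)&\ge\Pr\big(\|G+\nu\|_\infty>(c+\eps)\Lambda\big)-o(1),\\
\Pr(a\notin\mathcal C)&\le\Pr\big(\|G+\nu\|_\infty>(c-\eps)\Lambda\big)+o(1).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with BCCH]
Let $K$ bound the ratio of $L^3$ to $L^2$ norms. Theorem 5 of BCCH imposes this bound on single scores, requires $K^6\log^3(p\vee n)=o(n)$, and uses the union bound. If the bound also holds for differences of standardized scores, Theorem \ref{thm:iv} requires $K^6\log p=o(n)$ and uses $\Lambda$. BCCH condition on the instruments and partial out controls. We assume i.i.d.\ sampling and test the whole coefficient vector.
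\end{remark}

\section{Further Results: Limits on What Can Be Attained}

Let $\mathcal P(q,\theta,K)$ be the set of laws satisfying Condition M. For an estimator $\check\mu$ and a constant $M$, define
$$
\Pi_n(\check\mu;\theta,K,M)=\inf_{P\in\mathcal P(q,\theta,K)}
P\Big(\sqrt n\max_j\frac{|\check\mu_j-\mu_j|}{\sigma_j}\le Mw\Big),
$$
where $\mu$, $\sigma$ and $w$ are those of $P$. Markov's inequality gives $\Lambda\le w/\gamma$. So the center of any uniformly valid band whose width is within a constant factor of the benchmark has $\liminf\Pi_n\ge1-\gamma$ for some $M$.

\begin{theorem}[Necessity of the Growth Condition]\label{thm:lower}
Fix $q>2$ and $\theta\in[0,1]$, and suppose that $\liminf n^{-\chi(q,\theta)}\log p>0$. For every $M$ there is a constant $K$ such that
$\limsup_n\sup_{\check\mu}\Pi_n(\check\mu;\theta,K,M)\le1/2$.
\end{theorem}

The proof also applies along subsequences. Thus, for $\gamma<1/2$, widths arbitrarily close to the benchmark are attainable over $\mathcal P(q,\theta,K)$ for every fixed $K$ if and only if $\log p=o(n^{\chi(q,\theta)})$.

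Call an estimator \emph{coordinatewise} if $\check\mu_j$ is a function of $X_{1j},\dots,X_{nj}$ alone. The function may depend on $j$, $n$ and $p$. The sample mean, which is the center of every band based on $t$-statistics, is coordinatewise. So are trimmed means and medians of means.

\begin{theorem}[Coordinatewise Estimators Do Not Suffice]\label{thm:coord}
For every $q>2$ there is a constant $K$ with the following property. If
$$
\frac{\log p}{n^{(q-2)/(2q-2)}\log n}\to\infty,
$$
then $\limsup_n\Pi_n(\check\mu;1,K,M)\le1/2$ for every $M$ and every sequence of coordinatewise estimators.
\end{theorem}

On this same class, Theorem \ref{thm:band} applies throughout $\log p=o(n)$.

\appendix

\section{Implementation Algorithm}

We use the following scale estimate for a scalar variable $V$ observed $m$ times. Form $J=\lceil\log p\rceil$ disjoint groups, each of $b=\lfloor m/(2J)\rfloor$ disjoint pairs $(V,V')$. Average $(V-V')^2/2$ within each group, and let $\hat s(V)^2$ be a median of the $J$ averages.

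\begin{algorithm}[Confidence Band]\label{alg}
(1) Split the sample into three parts, of sizes $m=\lfloor\eta n\rfloor$, $m$ and $n_0=n-2m$.

(2) From the first part, compute the scale estimate $\hat\sigma_j$ of each coordinate, replacing a zero by one. Put $W_{ij}=X_{ij}/\hat\sigma_j$ and $W_{i0}=0$.

(3) From the second part, compute the scale estimate $\hat d(j,l)$ of $W_{ij}-W_{il}$ for every pair. Choose a tree by one of two options.

\emph{Optimal:} minimize $\cost(\hat d)$ over trees, exactly or within a fixed factor.

\emph{Greedy:} start from $j_0=0$, and let $j_r$ be an unselected index whose smallest $\hat d$-distance to $j_0,\dots,j_{r-1}$ is largest. The level of $j_r$ is the least $k\ge1$ with $r<2^{2^k}$. Its parent is a $\hat d$-nearest index of smaller level.

(4) Apply Section \ref{sec:tree} to the $W_i$ of the third part. This gives an estimate $\hat m$ and a critical value $\hat\Lambda$.

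(5) Report the intervals $\hat I_j$ with endpoints $\hat\sigma_j(\hat m_j\pm c\hat\Lambda/\sqrt{n_0})$.
\end{algorithm}

\section{Tools}

We use two results from Talagrand (2005, Theorems 1.3.5 and 2.1.1). First, if $T_k\subset T$, $|T_0|=1$ and $|T_k|\le2^{2^k}$, then
\begin{equation}\label{eq:nets}
\Gamma_1(T,d)\le C\max_t\sum_{k\ge0}2^kd(t,T_k).
\end{equation}
Second, a centered Gaussian process with $d(s,t)=\|G_s-G_t\|_2$ satisfies $\Gamma_2(T,d)\le C\,\E\max_tG_t$. This is the majorizing measure theorem. We also use Sudakov's inequality: if $N$ indices are $\rho$-separated in $d$, then $\rho\sqrt{\log N}\le C\,\E\max_tG_t$.

\begin{lemma}[The Tail Norm]\label{lem:tau}
The map $\tau(\cdot\,;v)$ is a norm. For $s\ge1$ and $q>2$:
\begin{enumerate}
\item $\sqrt{v\wedge1}\,\|V\|_2\le\tau(V;v)\le\|V\|_2\wedge\big(v^{1/2-1/q}\|V\|_q\big)$;
\item $\tau(V;v)\le\tau(V;sv)\le\sqrt s\,\tau(V;v)$;
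\item the event $B=\{|V|>s\,\tau(V;v)/\sqrt v\}$ satisfies $\Pr(B)\le v/s^2$ and $\|V1_B\|_2\le\tau(V;v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map is a supremum of seminorms. For (1), take $\omega=v\wedge1$ for the lower bound and use H\"older's inequality for the upper bound. For (2), replace $\omega$ by $\omega/s$. For (3), suppose that $\Pr(B)>v/s^2$. Then $\omega=1_Bv/(s^2\Pr(B))$ is admissible and $\E[V^2\omega]>\tau(V;v)^2$, a contradiction. Hence $\omega=1_B$ is admissible, which gives the last claim.
\end{proof}

\begin{lemma}[Trees and Gaussian Maxima]\label{lem:tree}
(1) For any tree and any centered Gaussian variables $g_1,\dots,g_p$,
$$
\E\max_j\Big|\sum_{l\in\pth(j)}g_l\Big|\le C\max_j\sum_{l\in\pth(j)}2^{k(l)/2}\|g_l\|_2 .
$$
(2) Let $G$ be centered Gaussian, $G_0=0$, and $d(j,l)=\|G_j-G_l\|_2$. There is a tree with $\cost(d)\le Cw$.
\end{lemma}

\begin{proof}
(1) The probability that $|g_l|>t2^{k(l)/2}\|g_l\|_2$ for some $l$ is at most $\sum_k2\cdot2^{2^k}\exp(-t^22^{k-1})$. Integrate over $t\ge2$.

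(2) Take partitions of $\{0,\dots,p\}$ from the majorizing measure theorem, and replace $\mathcal A_k$ by the partition into singletons for $k\ge L$. Represent each cell by its least element. Let $k(j)$ be the first $k$ at which $j$ is a representative, and let $\pi(j)$ represent $A_{k(j)-1}(j)$. Both endpoints of an edge of level $k$ on the path of $j$ lie in $A_{k-1}(j)$. Hence $\cost(d)\le\max_j\sum_{k\ge1}2^{k/2}\diam A_{k-1}(j)\le Cw$.
\end{proof}

\begin{lemma}[Gaussian Quantiles]\label{lem:quant}
Every nonzero centered Gaussian vector satisfies $w\le C_\gamma\Lambda$. For each $\eps\in(0,1)$ there is $\delta>0$, depending only on $\gamma$ and $\eps$, such that
$$
\Pr(\|G\|_\infty\le(1-\eps)\Lambda)\le1-\gamma-\delta,\qquad
\Pr(\|G\|_\infty\le(1+\eps)\Lambda)\ge1-\gamma+\delta .
$$
\end{lemma}

\begin{proof}
Scale so that the largest variance is one. Then $\Lambda\ge\Phi^{-1}(1-\gamma/2)>0$. Gaussian concentration gives $\Pr(|\|G\|_\infty-w|>t)\le2e^{-t^2/2}$, so $|\Lambda-w|\le C_\gamma$. This proves the first claim.

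The function $\lambda(t)=\log\Pr(\|G\|_\infty\le t)$ is concave, since Gaussian measures are log-concave. Also $\lambda(\Lambda)=\log(1-\gamma)$. By concentration, $\lambda(\Lambda+t_0)\ge\log(1-\gamma/2)$ for some $t_0>0$ depending only on $\gamma$. For $0<t\le t_0$, concavity then shows that both $\lambda(\Lambda+t)-\lambda(\Lambda)$ and $\lambda(\Lambda)-\lambda(\Lambda-t)$ are at least $(t/t_0)\log\frac{1-\gamma/2}{1-\gamma}$. Take $t=t_0\wedge\eps\Phi^{-1}(1-\gamma/2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:comp}}

We build a smooth maximum whose third derivative along each summand is a small multiple of its second derivative. A slight change of variance then absorbs the whole error of a Lindeberg swap.

Among indices at distance zero from each other, keep one with the largest offset. We may thus assume that $d_\infty$ is a metric and that $|T|\ge2$. Fix $\eps\in(0,1/60]$.

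\medskip
Step 1. \emph{A nested smooth maximum.}
Choose partitions with $\max_t\sum_k2^k\diam A_k(t)\le2\Gamma$. Regard their cells as the nodes of a finite rooted tree, stopping at singletons. For a non-singleton node $A$, let $b_A$ be the least integer power of $4$ that is at least $\diam A$, and put $\beta_A=\eps/b_A$. For $x\in\R^T$ define
$$
F_{\{t\}}(x)=x_t,\qquad
F_A(x)=\frac1{\beta_A}\log\sum_{A'\text{ child of }A}\exp\{\beta_AF_{A'}(x)\},
$$
and let $F$ be the function at the root. A node of depth $k$ has at most $2^{2^{k+1}}$ children. Hence $F_A$ exceeds the largest $F_{A'}$ by at most $2^{k+1}\cdot4\diam(A)/\eps$, and
\begin{equation}\label{eq:smooth}
0\le F(x)-\max_tx_t\le16\Gamma/\eps .
\end{equation}
If a non-singleton node has the same $\beta$ as its parent, delete it and attach its children to the parent. This does not change $F$. After all such deletions, $\beta$ increases by a factor of at least $4$ at each step along every path.

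\medskip
Step 2. \emph{The third derivative.}
Call $y\in\R^T$ \emph{$\lambda$-regular} if $|y_s-y_t|\le\lambda d_\infty(s,t)$ for all $s,t$. Fix such a $y$ and any $x$, and put $\phi_A(z)=F_A(x+zy)$. Write $\langle\cdot\rangle$ for the average over the children $A'$ of $A$ with the probabilities $\exp\{\beta_A(\phi_{A'}-\phi_A)\}$. Put $\xi=\phi'_{A'}-\phi'_A$. Differentiation gives
\begin{align*}
\phi_A'&=\langle\phi_{A'}'\rangle,\qquad
\phi_A''=\langle\phi_{A'}''\rangle+\beta_A\langle\xi^2\rangle,\\
\phi_A'''&=\langle\phi_{A'}'''\rangle+3\beta_A\langle\xi\phi_{A'}''\rangle+\beta_A^2\langle\xi^3\rangle .
\end{align*}
By the first identity, $\phi_A'$ and $\phi_{A'}'$ are convex combinations of $\{y_t:t\in A\}$. Hence $\beta_A|\xi|\le\lambda\eps$.

Draw a random path from the root using these probabilities. Let $\beta_k$ and $\xi_k$ be the values at its $k$-th step, and let $\mathsf E$ denote expectation over the path. For the function $\phi$ at the root, iterating the identities gives
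$$
\phi''=\mathsf E\sum_k\beta_k\xi_k^2,\qquad
\phi'''=\mathsf E\Big[\sum_k\beta_k^2\xi_k^3+3\sum_{l<k}\beta_l\xi_l\,\beta_k\xi_k^2\Big].
$$
Put $u_k=\sqrt{\beta_k}\,|\xi_k|$. For $l<k$,
$$
\beta_l|\xi_l|\,\beta_k\xi_k^2\le\lambda\eps\,\beta_l|\xi_l||\xi_k|
=\lambda\eps\sqrt{\beta_l/\beta_k}\,u_lu_k\le\lambda\eps\,2^{l-k}u_lu_k .
$$
By the Cauchy--Schwarz inequality, $\sum_{l<k}2^{l-k}u_lu_k\le\sum_ku_k^2$. Therefore $|\phi'''|\le4\lambda\eps\,\phi''$ at every $z$. Gr\"onwall's inequality and Taylor's formula now give
\begin{equation}\label{eq:taylor}
\tfrac12e^{-4\lambda\eps}\,y'\nabla^2F(x)y\le F(x+y)-F(x)-\nabla F(x)'y\le\tfrac12e^{4\lambda\eps}\,y'\nabla^2F(x)y .
\end{equation}
The identities also show that $F$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$.

\medskip
Step 3. \emph{Swapping.}
Let $U$ and $V$ be centered and almost surely $\lambda$-regular, with $\Cov V=e^{8\lambda\eps}\Cov U$. Taking expectations in \eqref{eq:taylor} gives
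\begin{equation}\label{eq:swap}
\E F(x+U)\le\E F(x+V)\qquad\text{for every }x .
\end{equation}
Let $S^{(m)}=2^{-m/2}\sum_{i\le n}\sum_{l\le2^m}Y_i^{(l)}$, where the $Y_i^{(l)}$ are independent copies of $Y_i$. Put
$$
\lambda_m=3\cdot2^{-m/2},\qquad\rho_0=1,\qquad\rho_{m+1}=\rho_me^{4\lambda_m\eps}.
$$
Then $\rho_m$ increases to a limit $\rho\le e^{41\eps}\le2$.

Let $Y_i'$ and $Y_i''$ be independent copies of $Y_i$. The vectors $U=\rho_m2^{-m/2}Y_i$ and $V=\rho_{m+1}2^{-(m+1)/2}(Y_i'+Y_i'')$ are $\lambda_m$-regular and satisfy the covariance relation. Replace the summands of $\rho_mS^{(m)}$ one at a time, conditioning on the others. By \eqref{eq:swap},
$$
\E F(a+\rho_mS^{(m)})\le\E F(a+\rho_{m+1}S^{(m+1)}).
$$
With $1/\rho_m$ in place of $\rho_m$, the roles of $U$ and $V$ are exchanged and the inequality is reversed. As $m\to\infty$, $S^{(m)}$ converges in law to $G$ and has bounded second moments. Hence
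$$
\E F(a+G/\rho)\le\E F(a+S)\le\E F(a+\rho G).
$$

\medskip
Step 4. \emph{Conclusion.}
Replacing $G$ by $\rho^{\pm1}G$ changes $\E\max_t(G_t+a_t)$ by at most $(\rho-1)w_T\le82\eps w_T$. Together with \eqref{eq:smooth}, this bounds the difference in the theorem by $82\eps w_T+16\Gamma/\eps$. Take $\eps=(1/60)\wedge\sqrt{\Gamma/w_T}$. \qed

\section{Proofs of Theorem \ref{thm:rect} and Corollary \ref{cor:plain}}

In this appendix $G\sim N(0,\Cov X_1)$.

\subsection{Proof of Theorem \ref{thm:rect}}
Put $u=4\zeta^{-1/5}$. We may assume that $u\ge4$ and $u\zeta\le1$, since otherwise the claim is trivial for large $C$. For each $l\ge1$ write
$$
r_l=2^{k(l)},\qquad\tau_l=\tau(D_{1l};r_l/n),\qquad B_l=u\,\tau_l\sqrt{n/r_l}.
$$
Then $\sum_{l\in\pth(j)}r_lB_l/\sqrt n\le u\Delta$ for every $j$. Let $\bar D_{il}$ be $D_{il}$ clipped to $[-B_l,B_l]$, and let $R_{il}=D_{il}-\bar D_{il}$. Define
$$
U_{ij}=\sum_{l\in\pth(j)}\bar D_{il},\qquad
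S=\frac1{\sqrt n}\sum_i(U_i-\E U_i),\qquad S^e=\frac1{\sqrt n}\sum_ie_iU_i .
$$
By Lemma \ref{lem:tau}(3) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:resid}
\Pr(|D_{1l}|>B_l)\le\frac{r_l}{nu^2},\qquad\|R_{1l}\|_2\le\tau_l,\qquad\sqrt n\,\E|R_{1l}|\le\sqrt{r_l}\,\tau_l .
\end{equation}
In particular $\sqrt n\|\E U_1\|_\infty\le\Delta$.

\medskip
Step 1. \emph{Comparison for the clipped sums.}
Let $T=\{\pm1\}\times\{0,\dots,p\}$, and identify $x\in\R^p$ with $(sx_j)_{(s,j)\in T}$, where $x_0=0$. Let $\mathcal G$ be the set of functions $g(x)=\max_{(s,j)\in T}(sx_j+a_{sj})$.

Apply \eqref{eq:nets} with $T_0=\{(1,0)\}$ and $T_{k+1}=\{\pm1\}\times N_k$. For the summands of either $S$ or $S^e$, the distance from $(s,j)$ to $T_k$ is at most the sum of $2B_l/\sqrt n$ over $l\in\pth(j)$ with $k(l)\ge k$. Hence $\Gamma_1(T,d_\infty)\le Cu\Delta$.

Let $\mathbb W$ be an isonormal Gaussian process on $L^2$ of the law of $X_1$. Then $G$ and the Gaussian analogues of $S$ and $S^e$ can be realized with coordinates
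$$
\mathbb W(X_{1j}-\mu_j),\qquad\mathbb W(U_{1j}-\E U_{1j}),\qquad\mathbb W(U_{1j}).
$$
By Lemma \ref{lem:tree}(1) and \eqref{eq:resid}, each analogue is within $C\Delta$ of $G$ in expected maximum norm. Theorem \ref{thm:comp} therefore gives, for all $g\in\mathcal G$,
\begin{equation}\label{eq:mean}
|\E g(S)-\E g(G)|+|\E g(S^e)-\E g(G)|\le C\sqrt{u\zeta}\,w .
\end{equation}
In particular $\E\|S\|_\infty+\E\|S^e\|_\infty\le Cw$.

\medskip
Step 2. \emph{Conditioning on the data.}
Let $\E_e$ denote expectation over the signs. Put $H=\E_eg(S^e)$, and let $H_i$ be the same quantity with the $i$-th summand deleted. Jensen's inequality and the Lipschitz property give $0\le H-H_i\le\|U_i\|_\infty/\sqrt n\le u\Delta$.

Let $v$ be a subgradient of $g$ at $S^e$. Its $\ell_1$-norm is at most one, and
$$
g(S^e)-g(S^e-e_iU_i/\sqrt n)\le e_iv'U_i/\sqrt n .
$$
Summing over $i$ gives $\sum_i(H-H_i)\le\E_e\|S^e\|_\infty$. By the Efron--Stein inequality, $\Var H\le\sum_i\E(H-H_i)^2\le Cu\Delta w$. With \eqref{eq:mean},
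\begin{equation}\label{eq:cond}
\E\,|\E_eg(S^e)-\E g(G)|\le C\sqrt{u\zeta}\,w .
\end{equation}

\medskip
Step 3. \emph{From clipping to winsorization.}
Let $\mathcal E$ be the event that, for every $l$, at most $r_l$ of the $|D_{il}|$ exceed $B_l$. By \eqref{eq:resid} and $\binom nr\le(en/r)^r$,
$$
\Pr(\mathcal E^c)\le\sum_{k\ge1}(2e/u^2)^{2^k}\le Cu^{-4}.
$$
On $\mathcal E$, the winsorized values of the $D_{il}$ lie in $[-B_l,B_l]$. They agree with $\bar D_{il}$ except at the $2r_l$ extreme observations. So on $\mathcal E$,
$$
\max_j\frac1{\sqrt n}\sum_i|\tilde X_{ij}-\mu_j-U_{ij}|\le4u\Delta .
$$
Writing $\bar e$ for the mean of the signs, we obtain on $\mathcal E$
$$
\|\sqrt n(\hat\mu-\mu)-S\|_\infty\le5u\Delta,\qquad
\|S^*-S^e\|_\infty\le4u\Delta+|\bar e|(\|S\|_\infty+5u\Delta).
$$
Lemmas \ref{lem:tau}(1) and \ref{lem:tree}(1) give $w\le C\sqrt n\,\Delta$, so $\E|\bar e|\le n^{-1/2}\le C\zeta$. Both differences, multiplied by $1_{\mathcal E}$, thus have expectation at most $Cu\zeta w$. By Markov's inequality, each exceeds $h/2$ with probability at most $Cu^{-4}+Cu\zeta^{4/5}\le C\zeta^{3/5}$.

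\medskip
Step 4. \emph{From expectations to probabilities.}
Put $\Psi(x)=\max_j\{(x_j-a_j^+)\vee(a_j^--x_j)\}$, so that $A^t=\{\Psi\le t\}$. The functions $g_t=(\Psi-t)\vee0$ belong to $\mathcal G$, and
$$
1\{\Psi>t+h/2\}\le\frac2h(g_t-g_{t+h/2})\le1\{\Psi>t\}.
$$
Taking $t=-h$ and $t=h/2$ and using \eqref{eq:mean}, we get
\begin{align*}
\Pr(\Psi(S)>-h/2)&\le\Pr(\Psi(G)>-h)+C\zeta^{1/5},\\
\Pr(\Psi(S)>h/2)&\ge\Pr(\Psi(G)>h)-C\zeta^{1/5},
\end{align*}
because $\sqrt{u\zeta}\,w/h=2\zeta^{1/5}$. Step 3 now gives the claim for $Q_n$. The same argument, applied conditionally on the data with \eqref{eq:cond}, gives the claim for $Q_n^*$. \qed

\medskip
Apply the theorem to cubes of half-side $(1\pm\eps)\Lambda$, and use Lemma \ref{lem:quant}. It follows that if $\Delta/w\to0$, then for every $c>1$,
\begin{equation}\label{eq:quantile}
\hat\Lambda/\Lambda\to_\Pr1,\qquad
\Pr\big(\sqrt n\|\hat\mu-\mu\|_\infty\le c\Lambda\big)\ge1-\gamma-o(1).
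\end{equation}

\subsection{Proof of Corollary \ref{cor:plain}}
Use the tree of Lemma \ref{lem:tree}(2). Lemma \ref{lem:tau}(1) with $q=4$ gives $\Delta\le CK(n^{-1}\log p)^{1/4}w$. So \eqref{eq:quantile} holds.

Let $\Sigma_l$ be the sum of the $r_l$ largest $|D_{il}|$. Each of the two winsorization limits of the $D_{il}$ is at most $\Sigma_l/r_l$ in absolute value. Winsorization therefore changes the differences on edge $l$ by at most $4\Sigma_l$ in total. A union bound over subsets gives
$$
\Pr\big(\Sigma_l>3K\|D_{1l}\|_2\,r_l\log(en/r_l)\big)\le2^{r_l}(en/r_l)^{-2r_l}.
$$
The sum of these bounds over $l$ tends to zero. Hence, with probability approaching one,
$$
\max_j\frac1{\sqrt n}\sum_i|X_{ij}-\tilde X_{ij}|
\le CKw\max_{k\le L}\sqrt{2^k/n}\,\log(en/2^k)=o(w).
$$
Replacing $\tilde X_i$ by $X_i$ thus changes the statistic and its bootstrap version by $o_\Pr(\Lambda)$, uniformly in the signs. \qed

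\section{Proofs of Lemma \ref{lem:plaus} and Theorems \ref{thm:band} and \ref{thm:iv}}

Throughout, $v_n=n^{-1}\log p$.

\subsection{Proof of Lemma \ref{lem:plaus}}
(1) Use $\tau(V;v_n)^2\le\eps+\E[V^21\{V^2>\eps/v_n\}]$.

(2) Lemma \ref{lem:tau}(1) and $d^\theta\le d_*^{\theta-1}(d\vee d_*)$ give $\ell_n\le\zeta_n$.

(3) Write $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(1)}$ is obtained by truncating the entries at $M\ge1$ and centering. For unit $t$ we have $\|t'\xi^{(1)}\|_4\le CM$ and $\|t'\xi^{(2)}\|_2\le\delta(M)$, with $\delta(M)\to0$. So $\tau(t'\xi;v_n)\le CMv_n^{1/4}+\delta(M)$.

(4) All nondegenerate standardized differences have one fixed law, so (1) applies.

(5) The assumption on $f$ and Lemma \ref{lem:tau}(1) give $v_n\to0$. Let $\delta(M)^2$ bound $\E[u^21\{|u|>M\}|x]$, and put $V=t'f\,u$. Then
$$
\tau(V-\E V;v_n)\le M\tau(t'f;v_n)+\big\{\delta(M)+\sqrt{v_n}\,(M+\delta(M))\big\}\|t'f\|_2 .
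$$
Also, $\Var V$ is at least a positive constant times $\|t'f\|_2^2$. Let $n\to\infty$ and then $M\to\infty$. \qed

\subsection{Proof of Theorems \ref{thm:band} and \ref{thm:iv}}
In both cases of Theorem \ref{thm:band}, Condition L holds. Taking $j=0$ in that condition gives $\sqrt{v_n\wedge1}\le\tau(Z_l;v_n)\le2\ell_n$. So $v_n\to0$, and the algorithm is well defined for large $n$.

\medskip
Step 1. \emph{The scale estimates.}
Consider at most $p^2$ variables $V$. Suppose that each has a number $D>0$ with $\Var V\le D^2$ and $\tau(V-\E V;v_n)\le6\ell_nD$. We claim that
\begin{equation}\label{eq:scale}
\max_V|\hat s(V)^2-\Var V|/D^2\to_\Pr0 .
\end{equation}
Let $\xi=(V-V')/(\sqrt2D)$. Then $\E\xi^2\le1$ and $t:=\tau(\xi;v_n)\le9\ell_n$. Split $\xi^2$ according to whether $\xi^2>t^2/v_n$. By Lemma \ref{lem:tau}(3), the large part has mean at most $t^2$. The small part has variance at most $t^2/v_n$. Since $bv_n$ is bounded away from zero, the average of $b$ copies of $\xi^2$ has mean absolute error at most $C_\eta\ell_n$.

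A group therefore errs by more than $\eps$ with probability at most $\rho=C_\eta\ell_n/\eps\to0$. The median errs only if at least half of the groups do. A union bound gives probability at most $p^22^J\rho^{J/2}\le(4e^4\rho)^{J/2}\to0$, which proves \eqref{eq:scale}.

\medskip
Step 2. \emph{Rescaling.}
By Step 1, the ratios $s_j=\sigma_j/\hat\sigma_j$ satisfy $\max_j|s_j-1|\to_\Pr0$. Condition on the first part of the sample, on the event that all $s_j\in[1/2,2]$. The centered $W_{ij}$ are distributed as $s_jZ_j$. Put $s_0=1$ and $d(j,l)=\|s_jZ_j-s_lZ_l\|_2$. For $j,l\ge1$,
$$
d(j,l)^2=(s_j-s_l)^2+s_js_l\|Z_j-Z_l\|_2^2 .
$$
So $|s_j-s_l|\le d(j,l)\wedge2$ and $\|Z_j-Z_l\|_2\le2d(j,l)$. Writing $s_jZ_j-s_lZ_l=s_l(Z_j-Z_l)+(s_j-s_l)Z_j$, we get
\begin{equation}\label{eq:rescaled}
\tau(s_jZ_j-s_lZ_l;v_n)\le6\ell_n\,(d(j,l)\vee d_*).
\end{equation}
Under Condition M we also get $\|s_jZ_j-s_lZ_l\|_q\le6Kd(j,l)^\theta$. Both bounds are immediate when one index is zero. The Gaussian vector $(s_jG_j)$ has expected maximum norm between $w/2$ and $2w$.

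By \eqref{eq:rescaled} and Step 1, with probability approaching one,
\begin{equation}\label{eq:dhat}
2^{-1/2}(d\vee d_*)\le\hat d\vee d_*\le2^{1/2}(d\vee d_*)\qquad\text{for all pairs.}
\end{equation}
Condition also on the second part of the sample, on this event.

\medskip
Step 3. \emph{The chosen tree has $\Delta=o(w)$.}
Here $\Delta$ is computed for the $W_i$ and the sample size $n_0$. Note that $\sum_{k\le L}2^{k/2}d_*\le Cw$.

For the optimal option, Lemma \ref{lem:tree}(2) and \eqref{eq:dhat} show that some tree has $\cost(\hat d)\le Cw$. Using \eqref{eq:dhat} again, the chosen tree has $\cost(d\vee d_*)=O(w)$. Since $2^k/n_0\le C_\eta v_n$, Lemma \ref{lem:tau}(2) and \eqref{eq:rescaled} give $\Delta=O(\ell_nw)$.

For the greedy option, let $\rho_k$ be the largest $\hat d$-distance from an index to $N_{k-1}$. The distances at which indices are selected are nonincreasing. So $N_{k-1}$ and the next selected index form a $\rho_k$-separated set in $\hat d$, with at least $2^{2^{k-1}}$ elements. If $\rho_k\ge2d_*$, this set is $\rho_k/\sqrt2$-separated in $d$, and Sudakov's inequality gives $\rho_k\le Cw2^{-k/2}$. If $\rho_k<2d_*$, the same bound holds because $2^k\le3\log p$. Every edge of level $k$ therefore has $d\le Cw2^{-k/2}$. By Lemma \ref{lem:tau}(1),
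$$
\Delta\le CK\sum_{k\le L}2^{k/2}(w2^{-k/2})^\theta(2^k/n_0)^{1/2-1/q}\le C_{q,\eta}\,\zeta_nw,
$$
since the terms grow geometrically.

\medskip
Step 4. \emph{Conclusion.}
Apply Theorem \ref{thm:rect} conditionally on the first two parts of the sample. Since $s_j\to_\Pr1$ uniformly, \eqref{eq:quantile} gives $\hat\Lambda/\Lambda\to_\Pr1$. This proves Theorem \ref{thm:band}(1).

For any sequence $\nu\in\R^p$, put
$$
M_\nu=\max_j\big|\sqrt{n_0}(\hat m_j-\mu_j/\hat\sigma_j)+s_j\nu_j\big| .
$$
Apply Theorem \ref{thm:rect} to the cubes with center $(-s_j\nu_j)_j$ and half-side $(c\pm\eps/2)\Lambda$. By Lemma \ref{lem:quant}, $h=o(\Lambda)$. Hence, for every $\eps\in(0,1)$,
\begin{multline}\label{eq:final}
\Pr\big(\|G+\nu\|_\infty\le(c-\eps)\Lambda\big)-o(1)\le\Pr(M_\nu\le c\hat\Lambda)\\
\le\Pr\big(\|G+\nu\|_\infty\le(c+\eps)\Lambda\big)+o(1).
\end{multline}
For $\nu=0$ the middle term is the coverage probability, so $\eps<c-1$ gives Theorem \ref{thm:band}(2).

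For (3), use Corollary 2.1 of Chernozhukov, Chetverikov, and Kato (2014). It states that a centered Gaussian vector with unit variances satisfies $\Pr(|\|G\|_\infty-t|\le\delta)\le4\delta(w+1)$ for all $t$ and $\delta>0$. Since $w$ and $\Lambda$ are bounded, we may let $\eps\to0$ in \eqref{eq:final}.

Theorem \ref{thm:iv}(1) follows because $\E X_i(\alpha_0)=0$. For the $\nu$ of Theorem \ref{thm:iv}(2), $M_\nu=\sqrt{n_0}\|\hat m\|_\infty$. So the middle term of \eqref{eq:final} is $\Pr(a\in\mathcal C)$. \qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:coord}}

In both proofs we specify $p'\le p$ coordinates of one observation, and make the others copies of the first. We say that an estimator \emph{succeeds} if the event in the definition of $\Pi_n$ occurs. All statements are for large $n$.

\subsection{Proof of Theorem \ref{thm:lower}}
Choose $\kappa\in(0,1]$ such that $H=\kappa n^{\chi(q,\theta)}\le\log p$. Then $H\to\infty$ and $H\le n$. Let $p'=\lfloor e^H\rfloor$. Fix a small $s>0$ and put $s'=1/(4\log(1/s))$, in such a way that $s<s'\le1/2$ and $(s'-s)/\sqrt s>8M$. Set
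$$
X_j=U+Ab_j,\qquad A=H^{-1}\sqrt{n/s},
$$
where $U\sim N(0,1)$ and the Bernoulli variables $b_j$ are all independent. Under $P_0$, every $b_j$ has mean $sH/n$. Under $P_l$, the mean of $b_l$ alone is changed to $s'H/n$.

\medskip
Step 1. \emph{These laws belong to the class.}
The standard deviation of $Ab_j$ lies between $(2H)^{-1/2}$ and $C_sH^{-1/2}$. It is at most $H^{-1/2}$ except for one $j$. Hence $1\le\sigma_j\to1$ uniformly, and $w\le\sqrt{2/\pi}+\sqrt2+o(1)$. So $w\sigma_j\le4$. By the definition of $\chi$,
$$
\|A(b_j-\E b_j)\|_q\le C_sn^{1/2-1/q}H^{1/q-1}\le C_{s,\kappa}H^{-\theta/2}.
$$
For $j\ne l$, the difference $Z_j-Z_l$ is the sum of $(\sigma_j^{-1}-\sigma_l^{-1})U$ and two independent jump terms. Its $L^2$ norm is at least $|\sigma_j^{-1}-\sigma_l^{-1}|\vee\frac12H^{-1/2}$. Its $L^q$ norm is at most $C_q|\sigma_j^{-1}-\sigma_l^{-1}|+C_{s,\kappa}H^{-\theta/2}$. The norms $\|Z_j\|_q$ are bounded. So Condition M holds with a constant $K$.

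\medskip
Step 2. \emph{The exceptional coordinate cannot be detected.}
Suppose that the $b_{ij}$ are observed too, and let $n_l=\sum_ib_{il}$. The likelihood ratio $L_l$ of $P_l^n$ to $P_0^n$ is at most $s^{-n_l}$. So $L_l\le e^{H/2}$ when $n_l\le2s'H$, an event whose $P_l^n$-probability tends to one.

Under $P_0^n$, the variables $L_l1\{n_l\le2s'H\}$ are i.i.d. Their mean tends to one and their variance is at most $e^{H/2}=o(p')$. Their average thus tends to one in $L^1$. The same holds for the average of the $L_l$, which is no smaller and has mean one. Hence the total variation distance between $P_0^n$ and $\bar P=\sum_lP_l^n/p'$ tends to zero.

\medskip
Step 3. \emph{Conclusion.}
Let $\mathcal S=\{\sqrt n\max_j|\check\mu_j-AsH/n|\le4M\}$. Success under $P_0$ implies $\mathcal S$. Success under $P_l$ implies $\mathcal S^c$, because $\sqrt n\,A(s'-s)H/n=(s'-s)/\sqrt s>8M$. Therefore $2\Pi_n\le P_0^n(\mathcal S)+\bar P(\mathcal S^c)\le1+o(1)$, uniformly over estimators. \qed

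\subsection{Proof of Theorem \ref{thm:coord}}
Choose $R$ with $R^{1-1/q}>8M+1$. Put
$$
r=\lceil Rn^{(q-2)/(2q-2)}\rceil,\quad A=(n/r)^{1/q},\quad\rho=(\sqrt nA)^{-q},\quad p'=p\wedge\lfloor e^n\rfloor .
$$
Then $\rho\ge n^{-q/2-1}$, $n\rho\to0$, and $r\log n=o(\log p')$. Consider two laws.

Under $P$, let $X_j=U+g_j/\sqrt n+Ab_j$. Here $U$ and the $g_j$ are standard normal, the $b_j$ are Bernoulli with mean $\rho$, and all are independent. Under $P'$, all coordinates equal $U+g/\sqrt n+Ab$, with the same structure except that $b$ has mean $r/n$.

Under $P$ we have $\|Ab_j\|_q=n^{-1/2}$, and under $P'$ we have $\|Ab\|_q=1$. So both laws satisfy Condition M with $\theta=1$ and a constant $K$ depending only on $q$. Under both, $\sigma_j\to1$ and $w\le3$, so $w\sigma_j\le4$. Under $P$, $0\le\sqrt n\mu_j\le1$. Under $P'$, $\sqrt n\mu_j\ge R^{1-1/q}$.

Write $\check\mu_j=\varphi_j(X_{1j},\dots,X_{nj})$, and let
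$$
\mathcal S=\{x\in\R^n:\ \sqrt n\,\varphi_j(x)>4M+1\text{ for all }j\}.
$$
Success under $P'$ requires the common data column to lie in $\mathcal S$. Let $\alpha_n$ be the probability that it does. Success under $P$ requires that no column lie in $\mathcal S$.

Let $\mathbf U$ be the $n$-vector of draws of $U$. Let $\psi(\mathbf U)$ be the conditional probability under $P'$ that the column lies in $\mathcal S$ and contains at most $2r$ jumps. Then $\E\psi\ge\alpha_n-o(1)$, and so $\Pr(\psi\ge1/n)\ge\alpha_n-o(1)$.

Under $P$, every pattern of at most $2r$ jumps has probability at least $\rho^{2r}(1-\rho)^n\ge\rho^{2r}/2$. Given $\mathbf U$, the $p'$ columns are therefore independent, and each lies in $\mathcal S$ with probability at least $\rho^{2r}\psi(\mathbf U)/2$. Since $p'\rho^{2r}/n\to\infty$, some column lies in $\mathcal S$ with probability at least $\alpha_n-o(1)$. The two success probabilities thus sum to at most $1+o(1)$. \qed

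\end{document}
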